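# Strategy Derivation with Few Calls to a Parity Game Solver

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parity game solver may return the winning regions without returning strategies. For games with $n$ vertices and $d$ different priorities, the standard ways of recovering strategies run such a solver $\Omega(n)$ times in the worst case. We give a randomised, always correct algorithm that derives winning strategies for both players from an expected $O(d+(nd)^{1/3})$ runs of an arbitrary solver, each on a subgraph of the input. For fixed $d$, this is $O(n^{1/3})$. The algorithm also works when the game is given by an arbitrary monotone predecessor operator that can be accessed only by solving disjoint subgames. In that black-box setting we show that it is optimal up to a factor $O((\log n)^{1/3})$ for fixed $d$, and up to a constant factor for $\sqrt n\le d\le n/\log n$.

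## 1 Introduction

In a parity game [5, 15], players *even* and *odd* move a token through a graph whose vertices carry priorities. The least priority visited infinitely often decides the winner. To *solve* the game is to compute the vertices won by each player. Applications usually need winning strategies too, since these serve as controllers and counterexamples.

The two tasks have repeatedly come with different time bounds. Jurdziński's small progress measures algorithm [8] yields a strategy for one player, and re-running it for the other can raise the exponent. Gazda and Willemse [6] removed this overhead by modifying the algorithm. They also showed that solving reduces in polynomial time to deriving a strategy on a known winning region. The original bounds of Calude et al. [3] for the two tasks differ by a factor $n$; see [9]. The quasi-polynomial recursive algorithms [13] do not build strategies, a limitation discussed in [10].

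The remedy of Gazda and Willemse depends on the mechanics of one algorithm. We ask what is possible without such knowledge: *how much more than solving does strategy derivation cost, if the solver is arbitrary?*

There are two standard answers. One may repeatedly discard half of a vertex's edges and solve again, as Zwick and Paterson do for mean payoff games [16]. Or one may peel off dominions one at a time, following Zielonka [15]. Both can take $\Omega(n)$ runs, even for a fixed number of priorities, and we know of no earlier sublinear bound. Recent preprints report polynomial-time algorithms, of high degree, that also output strategies [4]. Our question concerns the ratio between the two costs for every solver, and we claim no new absolute time bound.

Our *first* contribution is that $O(d+(nd)^{1/3})$ runs suffice in expectation (Section 5). We delete random vertices and solve what remains, hoping for a dominion of intermediate size. The result may well be almost everything or almost nothing. We show in Section 4 that the latter outcome is useful: exempting the vertices it exposes makes the game more resilient to later deletions. The deletion rate can therefore be raised gradually until the game splits.

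Our *second* contribution is a lower bound of $\Omega((n/\log n)^{1/3}+\min(d,n/\log n))$ calls in the black-box model in which the algorithm operates (Section 6).

The closest techniques come from parallel search. Schudy [14] decomposes directed graphs using few reachability queries from random sets. Karp, Upfal and Wigderson [11] find a matroid basis in $O(\sqrt n)$ rounds of independence queries, and prove a lower bound of roughly $n^{1/3}$. The first half of our lower bound adapts their construction. Khanna, Putterman and Song [12] improve the upper bound, reaching $\tilde O(n^{1/3})$ for partition matroids. Dominions do not form a matroid, and our upper bound does not use these results.

## 2 Parity Games

A parity game $G=(V,E,\mathcal P,(V_\Diamond,V_\Box))$ consists of a finite directed graph without dead ends, a priority function $\mathcal P:V\to\mathbb N$, and a partition of $V$ between players $\Diamond$ (even) and $\Box$ (odd). The owner of the current vertex $v$ moves to a vertex in its successor set $v^\bullet$. Player $\Diamond$ wins a play if the least priority occurring infinitely often is even. We write $n$, $m$ and $d$ for the numbers of vertices, edges and different priorities, and $V_k$ for the set of vertices of priority $k$. A *solver* is any procedure that returns the winning regions.

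**Abstract Games.** We use the following standard generalisation; compare [1, 2].

**Definition 1.** An *abstract game* is a triple $(V,f,\mathcal P)$ with $f:2^V\to2^V$ monotone. At a vertex $v$, player $\Diamond$ picks a set $X$ with $v\in f(X)$, and $\Box$ picks the next vertex from $X$. A player who cannot pick loses. Infinite plays are decided as above.

Inserting a vertex for each set $X$ turns this into a finite parity game. By positional determinacy [5], $\Diamond$ has a positional strategy $v\mapsto X_v$ that wins on her whole winning region $W$. Moreover, $W=f(W)$. For abstract games, winning regions and strategies are always those of $\Diamond$.

A parity game has the same winners as the abstract game with
$$f(X)=\{v\in V_\Diamond\mid v^\bullet\cap X\ne\emptyset\}\cup\{v\in V_\Box\mid v^\bullet\subseteq X\}.$$
A winning strategy $v\mapsto X_v$ becomes an ordinary one by moving from $v\in V_\Diamond$ to any successor in $X_v$.

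**Subgames and Dominions.** For disjoint $C,Y\subseteq V$, the *subgame* $G[C,Y]$ has vertex set $Y$ and operator $X\mapsto f(C\cup X)\cap Y$. Thus entering $C$ wins for $\Diamond$, and leaving $C\cup Y$ loses for her. A subgame of a subgame of $G$ is a subgame of $G$.

A game is a *paradise* if $\Diamond$ wins all its vertices. A set $D$, possibly empty, is a *dominion* if $G[\emptyset,D]$ is a paradise; in that case $D\subseteq f(D)$. The largest dominion inside $Y$ is the winning region of $G[\emptyset,Y]$. We denote it by $\mathrm{dom}(Y)$.

**Definition 2.** A *query* is a pair $(C,Y)$ of disjoint sets with $Y\neq\emptyset$. Its answer consists of the winning region of $G[C,Y]$ and the set $f(C)\cap Y$. A *call* is a collection of simultaneous queries whose sets $Y$ are pairwise disjoint.

**Lemma 1.** *For a parity game, a call can be answered by one run of a solver on a subgraph of $G$ and $O(m)$ further time. Here each query is specified by $Y$ and by marking the edges from $Y$ to $C$.*

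*Proof.* For each query, compute $f(C)\cap Y$ directly. Within $Y$, compute the $\Diamond$-attractor to $C$ and the $\Box$-attractor to $V\setminus(C\cup Y)$. These are won by $\Diamond$ and $\Box$, respectively. The remaining vertices of $Y$ induce a graph without dead ends, and a player who leaves it loses. Their winners are therefore those of the induced game. Run the solver on the disjoint union of these induced games. ∎

## 3 Strategy Derivation by Peeling

Let $G$ be a paradise with least priority $k$. We recall the facts behind the recursive construction of strategies [15]; for Lemma 3, compare [13, Lemma 2.3]. A strategy for $G[C,Y]$ is used in $G$ by adding $C$ to each chosen set.

**Lemma 2.**

1. *If $\emptyset=D_0\subseteq\dots\subseteq D_r=V$ are dominions, then the games $G[D_{i-1},D_i\setminus D_{i-1}]$ are paradises. Winning strategies for them together form a winning strategy for $G$.*
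2. *The game $G[V_k,V\setminus V_k]$ is a paradise. A winning strategy for it extends to $G$ by choosing $X_v=V$ on $V_k$ if $k$ is even, or $X_v=\emptyset$ on $V_k$ if $V_k\subseteq f(\emptyset)$.*

*Proof.* Winning strategies on $D_i$ and on $V$ restrict to the stated subgames. In (1), a play of the combined strategy can only pass to subgames of smaller index, so it eventually stays in one. In (2), a play either visits an even $k$ infinitely often, or ends with $\Box$ unable to pick, or eventually stays in the subgame. ∎

If $k$ is odd, define for each dominion $A$
$$A^+=\mathrm{dom}\big((V\setminus V_k)\cup f(A)\big).$$
This operator is monotone, and $A\subseteq A^+$. In $A^+$, player $\Diamond$ wins while entering $A$ immediately after any visit to priority $k$. In the interpretation of [6], iterating the operator from $\emptyset$ lists the vertices by their least progress measure at position $k$. Every vertex of priority $k$ in $A^+$ belongs to $f(A)$, so Lemma 2(2) eliminates this priority from $G[A,A^+\setminus A]$.

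**Lemma 3.** *If $k$ is odd and $A\subsetneq D$ are dominions, then $A\subsetneq\mathrm{dom}(D\cap A^+)$.*

*Proof.* Take a winning positional strategy for $G[\emptyset,D]$. Form the graph on $D\setminus A$ with edges from $v$ to the members of $X_v\setminus A$, and let $Z$ be a bottom strongly connected component. Then $A\cup Z$ is a dominion. A vertex $v\in Z$ of priority $k$ lies on no cycle, so $X_v\subseteq A$ and $v\in f(A)$. Hence $A\cup Z\subseteq D\cap A^+$. ∎

*Peeling* computes $\emptyset\subsetneq\emptyset^+\subsetneq\emptyset^{++}\subsetneq\cdots$ and treats the differences recursively.

**Example 1.** Let $\Box$ own vertices $u_0,\dots,u_r$ of priority 2, each with a self-loop, and vertices $w_1,\dots,w_r$ of priority 1. Add edges $u_i\to w_i\to u_{i-1}$. Peeling finds at most two vertices per step. In contrast, $\mathrm{dom}(V\setminus\{v\})$ for a random $v$ is likely to cut this game into two substantial parts.

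## 4 An operational view of random deletion

In general, deleting a few vertices may change almost nothing, while deleting slightly more destroys almost every dominion. We now study this transition.

Fix a paradise with $n$ vertices and odd least priority, and an integer $x$ with $1\le x\le n/4$. A *trial* from a dominion $A$ with density $p\le2/3$ puts each vertex in a set $S$ independently with probability $p$. It then computes
$$W=\mathrm{dom}\big(A\cup(V\setminus S)\big)\qquad\text{and}\qquad W^+.$$
This takes at most three queries, and $A\subseteq W\subseteq W^+$. The trial *passes* if $|W^+|\ge x$, and is *blocked* otherwise.

Let $g(A,p)$ be the probability of passing. Shrinking $S$ or enlarging $A$ preserves passing. So $g$ is non-decreasing in $A$ and non-increasing in $p$. Also, $g(A,0)=1$.

Although the solver sees all of $S$, the outcome depends only on the part of $S$ inside $W^+$. To *inspect* a vertex is to reveal whether it belongs to $S$.

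**Lemma 4.** *For each dominion $A$ there is a deterministic procedure, independent of $p$, that determines $W$ by inspecting vertices one at a time. It inspects exactly the vertices of $W^+\setminus A$, each once.*

*Proof.* Put
$$R_0=A,\qquad W_i=\mathrm{dom}\big(A\cup(R_i\setminus S)\big),\qquad R_{i+1}=W_i^+.$$
By monotonicity, both sequences are non-decreasing and $W_i\subseteq W$. The set $R_{i+1}$ is known once $R_i\setminus A$ has been inspected, so we may inspect $R_{i+1}\setminus R_i$ next.

Let $B$ be the limit of the $W_i$. Then $B=\mathrm{dom}(A\cup(B^+\setminus S))$. Since $W\cap B^+\subseteq A\cup(B^+\setminus S)$, we have $\mathrm{dom}(W\cap B^+)\subseteq B$. Lemma 3 now forces $B=W$. ∎

This procedure is used only in the analysis. Its first consequence is that a blocked trial has a fair chance of exposing vertices whose protection makes future trials likely to pass.

**Lemma 5.** *If $g(A,p)<3/4$, then with probability at least $g(A,p)/3$ the trial is blocked and $g(W^+,p)\ge3/4$.*

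*Proof.* Write $g=g(A,p)$ and run the inspection procedure. Call the vertex $v$ that is about to be inspected *promising* if the probability of passing, conditional on the earlier inspections and on $v\notin S$, is at least $3/4$. Let $\mathcal E$ be the event that some vertex is promising. Stop just before inspecting the first such vertex, or at the end if there is none.

Until we stop, the conditional probability of passing stays below $3/4$. Indeed, it starts at $g$, and for a vertex that is not promising even the better outcome $v\notin S$ leaves it below $3/4$. If we reach the end, this probability is 0 or 1, and hence 0. Averaging over the points at which we stop gives $g\le\frac34\Pr(\mathcal E)$. Therefore
$$\Pr(\mathcal E\text{ and blocked})\ge\tfrac43g-g=g/3.$$

Suppose $\mathcal E$ occurs. Let $R$ consist of the first promising vertex and those inspected before it. By Lemma 4, $A\cup R\subseteq W^+$. Some fixed pattern of deletions on $R$ gives a trial from $A$ a passing probability of at least $3/4$. Exempting all of $W^+$ from deletion can only increase this probability, so $g(W^+,p)\ge3/4$. ∎

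The second consequence is that an abrupt drop in $g$ requires many inspections.

**Lemma 6.** *Let $s\geq1$ be an integer, and let $p<p'\le2/3$ satisfy $\sqrt{p'}-\sqrt p\le1/(8\sqrt s)$. Suppose $g(A,p)\ge3/4$ and $g(A,p')\le1/4$. Then with probability at least $1/4$, a trial with density $p'$ is blocked and has $|W^+|\ge|A|+s$.*

*Proof.* Write $p=\sin^2\theta$ and $p'=\sin^2\theta'$, with angles in $[0,\pi/2]$. Since arcsine is 2-Lipschitz on $[0,\sqrt{2/3}]$, we have $\delta=\theta'-\theta\le1/(4\sqrt s)$.

Let $\mu$ and $\mu'$ be the distributions of $s$ independent coins with biases $p$ and $p'$. Then $\sum_z\sqrt{\mu(z)\mu'(z)}=\cos^s\delta$. By Cauchy–Schwarz, their total variation distance is at most
$$\sqrt{1-\cos^{2s}\delta}\le\sqrt s\,\delta\le1/4.$$

Consider the event that at least $\min(s,x-|A|)$ vertices are inspected. It is determined by the first $s$ inspection outcomes, which are independent coins (add dummy coins if the procedure ends earlier). Passing implies this event. Its probability is thus at least $3/4$ at density $p$, and at least $1/2$ at density $p'$. Hence, with probability at least $1/4$, it occurs in a blocked trial. A blocked trial inspects fewer than $x-|A|$ vertices, so in that case the minimum equals $s$. ∎

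## 5 Strategy construction from an arbitrary solver

### 5.1 A Balanced Dominion

Call a dominion $W$ an *$x$-split* if $|W|\le n-x$ and $|W^+|\ge x$. The chain $\emptyset\subseteq W\subseteq W^+\subseteq V$ then cuts the game into three paradises. The outer two have at most $n-x$ vertices each, and the least priority can be eliminated from the middle one.

We search for a split by a random walk on densities. Set
$$s=\lceil(xn)^{1/3}\rceil,\qquad p^*=\frac{2x}{n-x}\le\frac23,\qquad J=\lceil8\sqrt{sp^*}\rceil,\qquad p_j=p^*\,(j/J)^2\quad(0\le j\le J).$$
Consecutive densities satisfy the spacing condition of Lemma 6.

**Algorithm 1.**

```
function Split(G, x)
    A ← ∅;  j ← 0
    while j ≤ J do
        perform a trial from A with density p_j, obtaining W and W⁺
        if |W⁺| ≥ x then j ← j + 1
        else A ← W⁺;  j ← j − 1
    if |W| ≤ n − x then return W else fail
```

A trial with density $p_0=0$ passes, so $j$ never becomes negative. The dominion $A$ never shrinks, and $|A|<x$ throughout.

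**Proposition 1.** *If Split is abandoned after a suitable number $O(1+(x^2/n)^{1/3})$ of trials, it returns an $x$-split with probability at least $1/4$. It never returns anything else.*

*Proof.* Let $c$ be the least index with $g(A,p_c)<3/4$, or $J+1$ if there is none. Then $c\ge1$, and $c$ never decreases. Consider
$$\Phi=19c-|j-c|+6|A|/s.$$
In each iteration, account first for the change in $j$, which changes $\Phi$ by $\pm1$. The subsequent changes in $A$ and $c$ cannot decrease $\Phi$, and an increase in $c$ adds at least 18. Writing $g=g(A,p_j)$, there are four cases.

- **$j<c$.** Here $g\ge3/4$, so $j$ moves towards $c$ with probability at least $3/4$.
- **$j>c$ and $g\le1/4$.** Again $j$ moves towards $c$ with probability at least $3/4$.
- **$j\ge c$ and $g>1/4$.** Here $g<3/4$. By Lemma 5, $c$ rises above $j$ with probability at least $1/12$. The expected gain is at least $18/12-1$.
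- **$j=c$ and $g\le1/4$.** Here $g(A,p_{j-1})\ge3/4$. By Lemma 6, $|A|$ grows by at least $s$ with probability at least $1/4$. The expected gain is at least $6/4-1$.

In every case, $\Phi$ increases by at least $1/2$ in expectation. It starts non-negative and never exceeds
$$M=19(J+1)+6x/s=O\big(1+(x^2/n)^{1/3}\big).$$
The expected number of trials is therefore at most $2M$. By Markov's inequality, more than $8M$ trials occur with probability at most $1/4$.

Without a cut-off, the last trial is the first one that passes at density $p^*$. In particular, $|W^+|\ge x$. A trial is known to pass once $x-|A|$ vertices have been inspected. At that point, $n-x$ vertices outside $A$ are still uninspected. Conditional on the history, the number of these that lie in $S$ is binomial with mean $2x$ and variance at most $2x$. By Chebyshev's inequality, it is below $x$ with probability at most $2x/(x+1)^2\le1/2$. Since $W$ avoids $S\setminus A$, we get $|W|\le n-x$ with probability at least $1/2$. The cut-off reduces this by at most $1/4$. ∎

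### 5.2 The Complete Algorithm

Now let $G$ be any paradise with $n$ vertices and $d$ priorities. We maintain *pieces*: subgames on disjoint vertex sets that are paradises and still need a strategy. A piece $Q$ has $n_Q$ vertices and $d_Q$ priorities, and we set
$$x_Q=\left\lceil\tfrac18\max\big(n_Q/d,\sqrt{n_Q}\big)\right\rceil.$$
If $x_Q>1$, then $x_Q\le n_Q/4$, as Split requires. If $x_Q=1$ and the least priority is odd, then $W=\emptyset$ is a split by Lemma 3, and we use it directly.

**Algorithm 2 (Derive).** Start with the single piece $G$. Repeat the following *phase* until no piece remains.

1. In each piece, eliminate the least priority by Lemma 2(2) for as long as it is even. Discard empty pieces.
2. In every piece $Q$, make one attempt to find an $x_Q$-split, with the cut-off of Proposition 1. Run the attempts in lockstep, so that their simultaneous queries form one call.
3. Replace each successfully split piece by its three parts, and eliminate its least priority from the middle part.

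By Lemma 2, the choices made when priorities are eliminated form a winning strategy for $G$. Randomness affects only the number of calls.

**Theorem 1.** *For an abstract paradise with $n$ vertices and $d$ priorities, Derive computes a winning positional strategy using an expected $O(d+(nd)^{1/3})$ calls.*

*Proof.* Let $N$ be the size of the largest piece at the start of a phase. It never increases. Since $x_Q^2/n_Q\le\max(n_Q/d^2,1)$, the phase takes $O(1+(N/d^2)^{1/3})$ calls.

*Phases with $N>d^2$.* Put $\gamma=1-1/(8d)$ and
$$\Psi=\sum_Q n_Q^2\,\gamma^{-d_Q}.$$
Initially $\Psi\le2n^2$. When $Q$ is split, each part $Q'$ has either at most $\gamma n_Q$ vertices or fewer priorities, and neither quantity grows. Hence $n_{Q'}\gamma^{-d_{Q'}}\le\gamma\, n_Q\gamma^{-d_Q}$. As $\sum_{Q'} n_{Q'}\le n_Q$, the parts together contribute at most $\gamma$ times what $Q$ did.

Each attempt succeeds with probability at least $1/4$. After $i$ phases, therefore,
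$$\mathbb E\,\Psi\le2n^2\big(1-\tfrac1{32d}\big)^i.$$
Since $N\le\sqrt\Psi$, a phase with $N>d^2$ takes $O(\Psi^{1/6}d^{-2/3})$ calls. By Jensen's inequality, these phases take in expectation
$$O\Big(n^{1/3}d^{-2/3}\sum_{i\ge0}\big(1-\tfrac1{32d}\big)^{i/6}\Big)=O\big((nd)^{1/3}\big)$$
calls in total.

*Phases with $N\le d^2$.* Each takes $O(1)$ calls. Follow the piece $Q$ containing a fixed vertex. The quantity $t=d_Q+16\sqrt{n_Q}$ is at most $17d$ and never increases. A successful split lowers it by at least 1, because $\sqrt{n_Q}-\sqrt{n_Q-x_Q}\ge1/16$.

Count $2^t$ as zero once the vertex has been eliminated. Each phase then multiplies its expectation by at most $7/8$. So the probability that any vertex remains after $i$ such phases is at most $n\,2^{17d}(7/8)^i$. The expected number of these phases is $O(d+\log n)$, which is within the claimed bound. ∎

For time bounds, we charge unit cost for a random choice among polynomially many alternatives.

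**Theorem 2.** *Given any solver, winning positional strategies for both players in a parity game $G$ can be computed with an expected $O(d+(nd)^{1/3})$ runs of the solver, each on a subgraph of $G$. The expected additional time is $O(m(d+(nd)^{1/3}))$.*

*Proof.* One run gives the winning regions. The region of $\Diamond$ induces a paradise, to which we apply Theorem 1 and Lemma 1. For the region of $\Box$ we exchange the players' roles.

Each edge leaving a piece $G[C,Y]$ records whether it ends in $C$. Maintaining these marks, sampling, and choosing successors take $O(m)$ time per call or phase. Sorting the vertices by priority once is also within the bound. ∎

The solver need only work on the subgraphs of $G$. Theorem 2 thus applies to solvers specialised to any class closed under subgraphs, such as planar games or games with a bounded number of priorities.

## 6 Limits of strategy derivation by calls

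Derive knows $V$ and $\mathcal P$, and learns about $f$ only through calls. We call such an algorithm *black-box*, and allow it unlimited computation between calls. Some restriction is needed for a lower bound, since an algorithm that reads the game can ignore the solver.

**Theorem 3.** *Let $1\le d\le n$. A randomised black-box algorithm that computes a winning positional strategy for every abstract paradise with $n$ vertices and at most $d$ priorities makes, on some such paradise, an expected*
$$\Omega\big((n/\log n)^{1/3}+\min(d,\,n/\log n)\big)$$
*calls.*

*Proof.* We treat the two terms separately, for large $n$. By Markov's inequality and averaging, it suffices to give a distribution of games on which a deterministic algorithm making $q$ calls succeeds with probability below $1/2$, unless $q$ is as large as claimed. Surplus vertices get priority 1, belong to every $f(X)$ and do not influence $f$. We ignore them.

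**The first term.** We use graded thresholds, as in [11]. Let $L=\lfloor(n/(8\ln n))^{1/3}\rfloor$ and $b=\lfloor n/L\rfloor\ge7L^2\ln n$. All priorities are 1. Partition the vertices uniformly at random into layers $U_1,\dots,U_L$ of size $b$, and write $U_{\le i}=U_1\cup\dots\cup U_i$. Let $\ell(X)$ be the least $i<L$ with
$$|X\cap U_i|<b(1-i/L),$$
or $L$ if there is none. Put $f(X)=U_{\le\ell(X)}$. This operator is monotone, and choosing $X_v=U_{\le i-1}$ for $v\in U_i$ wins everywhere.

Let $W$ be the winning region of $G[C,Y]$, and let $i=\ell(C\cup W)$. Then $W=Y\cap U_{\le i}$. So $C\cup W$ and $C\cup Y$ agree on $U_{\le i}$, which gives $\ell(C\cup Y)=i$ and $W=f(C\cup Y)\cap Y$. A call is therefore answered by evaluating $f$ on at most $2n$ sets $Z$ determined by its queries.

Consider an *ideal run*, in which call number $t$ uses $V$ in place of $f(Z)$ whenever $\ell(Z)>t$. In this run, the sets $Z$ of call $t$ depend only on $U_1,\dots,U_{t-1}$. Given these layers, the variables $|Z\cap U_i|$ for $i\ge t$ are hypergeometric with a common mean. By Hoeffding's inequality for sampling without replacement [7], each deviates from that mean by at least $b/(2L)$ with probability at most $2e^{-b/(2L^2)}\le2n^{-3.5}$.

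For $q\le L/2$, no such deviation occurs with probability $1-o(1)$. In that case, $\ell(Z)>t$ implies
$$|Z\cap U_i|>|Z\cap U_t|-b/L\ge b(1-i/L)\qquad\text{for all }i>t.$$
Thus $\ell(Z)=L$, and the real and ideal runs coincide.

The ideal output depends only on $U_1,\dots,U_q$. A winning strategy has no cycles, so some $v\notin U_{\le q}$ has $X_v\subseteq U_{\le q}$. The first such $v$ in a fixed order must lie in $f(U_{\le q})=U_{\le q+1}$. This happens with probability $1/(L-q)=o(1)$. Hence more than $L/2$ calls are needed.

**The second term.** We may assume $d\ge3$. Let $b=\lceil\log_2n\rceil$ and
$$L=\min\big(\lfloor(d-1)/2\rfloor,\ \lfloor(n-1)/(2b+1)\rfloor\big).$$
For $1\le i\le L+1$, take a vertex $o_i$ of priority $2i-1$. For $1\le i\le L$, take a block $K_i$ of $2b$ vertices of priority $2i$. In each block, choose a *secret* $H_i\subseteq K_i$ of size $b$, uniformly and independently.

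Let $h(X)$ be the least of the following numbers, or $\infty$ if there are none:

- $2i-1$, where $H_1\cup\dots\cup H_{i-1}\subseteq X$ and $o_i\in X$;
- $2i$, where $H_1\cup\dots\cup H_{i-1}\subseteq X$ and $|X\cap K_i|>b$.

For $i\le L$, set $r(v)=2i+1$ on $H_i\cup\{o_i\}$ and $r(v)=2i-1$ on $K_i\setminus H_i$. Set $r(o_{L+1})=\infty$. The operator $f(X)=\{v\mid h(X)\le r(v)\}$ is monotone. The definitions give two properties:

- **(a)** If $2i<h(X)<\infty$, then $X\cap K_i=H_i$.
- **(b)** The set $f(X)$ is determined by $h(X)$ and at most one secret, namely $H_{\lfloor h(X)/2\rfloor}$.

*The game is a paradise.* On $H_i\cup\{o_i\}$, choose $H_1\cup\dots\cup H_i\cup\{o_{i+1}\}$. On $K_i\setminus H_i$, choose $\{o_1\}$. At $o_{L+1}$, choose $\emptyset$. Then $o_1$ lies on no cycle, and every other $o_i$ is entered only from a smaller priority. So no cycle has an odd least priority.

*Every winning strategy discloses all secrets.* Suppose $h(X_v)\le2L$ for all $v\ne o_{L+1}$. Starting at $o_1$, player $\Box$ can always pick a vertex of priority $h(X_v)$ that lies in no secret. He never reaches $o_{L+1}$, and every even priority in the play is followed by a smaller one. So he wins. A winning strategy therefore has some $v$ with $h(X_v)=2L+1$, and by (a), this $X_v$ determines all secrets.

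*Each call has a short description.* A query $(C,Y)$ *fits* $H_i$ if $H_i\setminus Y=C\cap K_i$. Its *depth* is the largest $u\le L$ for which it fits $H_1,\dots,H_u$. If two queries $(C,Y)$ and $(C',Y')$ of one call both fit $H_i$, then $H_i=(C\cup C')\cap K_i$, because $Y\cap Y'=\emptyset$.

For each call, record:

1. the indices of the two deepest queries, and the second largest depth $u$ (take $u=0$ if there is only one query);
2. the secret $H_{u+1}$, if $u<L$;
3. for the deepest query $(C,Y)$, with winning region $W$, the values $h(C)$ and $h(C\cup W)$ and the corresponding secrets from (b).

These are at most five numbers and three secrets, so $11b$ bits suffice.

A decoder who knows the call can recover its answers. Item 3 answers the deepest query, since $W=f(C\cup W)\cap Y$. Item 1 yields $H_1,\dots,H_u$. If $u=L$, the whole game is known. Otherwise the decoder also knows $H_{u+1}$, and each remaining query $(C,Y)$ fails to fit some $H_i$ with $i\le u+1$. By (a), every $X$ with $C\subseteq X\subseteq C\cup Y$ then has $h(X)\le2i$ or $h(X)=\infty$. The known secrets determine $h(X)$ for all these $X$, and by (b) also $f(X)$. This determines the answer.

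The decoder can thus replay the entire run. If the run succeeds, $b$ further bits name a vertex whose set $X_v$ discloses all secrets. The algorithm therefore succeeds on at most $2^{(11q+1)b}$ of the $\binom{2b}{b}^L\ge2^{bL}$ games. Success probability $1/2$ requires $q\ge(L-2)/11$. ∎

## 7 Conclusions and Future Work

We studied the cost of deriving strategies from a solver that only reports winners, and obtained two results.

1. Any solver yields winning strategies for both players after an expected $O(d+(nd)^{1/3})$ runs on subgraphs of the input. This is sublinear whenever $d=o(n)$.
2. Among black-box algorithms for abstract games, this bound is optimal up to a factor $O((\log n)^{1/3})$ for fixed $d$, and up to a constant factor for $\sqrt n\le d\le n/\log n$.

For intermediate $d$, a gap remains between roughly $d+n^{1/3}$ and $(nd)^{1/3}$. The lower bound does not cover reductions that exploit an explicit edge relation or build games other than subgames, and such reductions might do better. We also leave open whether a sublinear number of runs suffices without randomisation.
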